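# The Price of an Unknown Number of Attacks in Resilient Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient submodular maximization selects $\alpha$ elements, such as sensors or leaders, to maximize the value left after an adversary removes $\beta$ of them. The formulation assumes that the designer knows $\beta$. We ask how much is lost when one selection must compete with the optimum for every $\beta$ at once. For general monotone submodular functions, the loss factor is $\sqrt\alpha+\frac12+O(\alpha^{-1/2})$. For curvature $\kappa<1$, it tends to exactly $1/(1-\kappa)$ as $\alpha$ grows. One polynomial-time algorithm attains both values, and the lower bounds hold even with unlimited computation. We also determine the loss up to an absolute constant for every budget, curvature, and set of candidate values of $\beta$. Finally, we show that a random selection reduces the loss exponentially, even though the adversary sees the selected set.

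## I. Introduction

A designer who expects failures or attacks seldom knows how many there will be:

- *(Sensor selection)* Can one deployment be near-optimal both when no sensor is jammed and when most are?
- *(Leader selection)* Can a robot team choose its leaders before it learns the strength of its opponent?
- *(Feature selection)* Can one set of features remain near-optimal as more and more of them become obsolete?

When the number $\beta$ of removals is known, such tasks are modeled by

$$\max_{A\subseteq V,\ |A|\le\alpha}\ \ \min_{B\subseteq A,\ |B|\le\beta}\ f(A\setminus B),\tag{1}$$

where $f$ is monotone and submodular. If $f$ is modular, knowing $\beta$ is unnecessary, because the $\alpha$ most valuable elements solve (1) for every $\beta$. In general, however, weak attacks reward elements that complement each other, while strong attacks reward elements that can replace each other. Even the exact optimum for the largest conceivable attack can be a factor close to $\alpha$ from optimal under a smaller one (Example 1).

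Problem (1) originates with Krause et al. [1]. Orlin, Schulz, and Udwani [2] gave an asymptotic $0.387$-approximation for $\beta=o(\sqrt\alpha)$, which Bogunovic et al. [3] extended to $\beta=o(\alpha/\log^3\alpha)$. Tzoumas, Gatsis, Jadbabaie, and Pappas [4] covered every $\beta$, with a guarantee that depends on the curvature $\kappa$ of $f$; see also [5]. All these algorithms take $\beta$ as an input. The work closest to our question is that of Zhou et al. [6] on multi-robot planning. They propose a heuristic for an unknown number of attacks, and show that choosing elements by their individual values gives the ratio $1-\kappa$. In our setting, that rule loses a factor of at most $\min\{\alpha,1/(1-\kappa)\}$. Solutions that serve all values of a cardinality parameter have also been studied for matchings [7], [8]. There, the *best* elements of the solution are kept, whereas here an adversary chooses which elements remain.

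We call the worst-case loss of the best single selection the *price* of an unknown number of attacks. Our results are:

- *Sharp price, in polynomial time.* Algorithm 1 loses at most
$$\min\left\{\frac1{1-\kappa},\ \frac{1+\sqrt{1+4\kappa\alpha}}2\right\}$$
for all $\beta$ simultaneously (Theorem 1). For each fixed $\kappa\in[0,1]$, this is optimal up to an additive term that vanishes as $\alpha\to\infty$ (Theorem 2).
- *Any curvature and any prior knowledge.* For every $\alpha$, $\kappa$, and set of candidate values of $\beta$, an explicit formula gives the price up to an absolute constant (Theorem 3). For example, for general functions and $\beta_{\min}\le\beta\le\beta_{\max}$, the price has order $\sqrt{(\alpha-\beta_{\min})/(\alpha-\beta_{\max})}$.
- *Exponential gain from randomization.* We determine the price of random selections in the same generality (Theorem 4). The two prices $\sqrt\alpha$ and $1/(1-\kappa)$ drop to order $\log\alpha$ and $\frac1\kappa\ln\frac1{1-\kappa}$, respectively.

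## II. Resilient Maximization with an Unknown Number of Attacks

*Notation:* We write $f(v)$ for $f(\{v\})$, and $S+v$ for $S\cup\{v\}$. A *selection* is a subset of $V$ with exactly $\alpha$ elements, where $1\le\alpha\le|V|$. By monotonicity, smaller sets are never better in (1).

**Definition 1 (Monotone submodular function).** A function $f:2^V\to\mathbb R$ on a finite set $V$ is monotone submodular if $f(S)\le f(T)$ whenever $S\subseteq T$, and $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. As in [4], we assume $f(\emptyset)=0$ and $f(v)>0$ for all $v\in V$. ▲

**Definition 2 (Curvature [9]).** The curvature of $f$ is
$$\kappa_f=1-\min_{v\in V}\frac{f(V)-f(V\setminus\{v\})}{f(v)}\in[0,1].\qquad▲$$

Throughout, $\kappa\in[0,1]$ is an upper bound on $\kappa_f$, and $\lambda=1-\kappa$. We read $1/0$ as $\infty$. By submodularity, all disjoint sets $S,T$ satisfy

$$f(S)+\lambda\sum_{v\in T}f(v)\ \le\ f(S\cup T)\ \le\ f(S)+\sum_{v\in T}f(v).\tag{2}$$

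The left inequality with $S=\emptyset$ is [4, Lemma 1].

We index attacks by the number $k=\alpha-\beta$ of surviving elements, and omit the trivial case $k=0$.

**Definition 3 (Resilient value).** For a selection $A$ and $1\le k\le\alpha$, let
$$R_k(A)=\min_{S\subseteq A,\ |S|=k}f(S),\qquad f_k^\star=\max_{|A|=\alpha}R_k(A).\qquad▲$$

In words, $f_k^\star$ is the value of (1) for $\beta=\alpha-k$.

**Problem 1.** Given $f$, $\alpha$, and a nonempty set $\mathcal K\subseteq\{1,\dots,\alpha\}$ of possible numbers of survivors, find a selection $A$ that minimizes the *loss*
$$\max_{k\in\mathcal K}\ \frac{f_k^\star}{R_k(A)}.$$
In the randomized version, we choose a distribution over selections, and its loss is $\max_{k\in\mathcal K}f_k^\star/\mathbb E[R_k(A)]$. ▲

In the randomized version, the number of attacks is fixed before the draw, but the attacker sees $A$ before choosing what to remove.

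**Definition 4 (Price).** $P(\alpha,\kappa,\mathcal K)$ is the supremum of the minimum loss over all $V$ and $f$ with $\kappa_f\le\kappa$. The randomized price $P_{\rm rand}(\alpha,\kappa,\mathcal K)$ is defined likewise. We omit $\mathcal K$ when $\mathcal K=\{1,\dots,\alpha\}$. ▲

## III. Algorithm for an Unknown Number of Attacks

### A. The algorithm and its performance

Algorithm 1 grows a *core* $M$ and a set $H$ of individually valuable elements. The latter is analogous to the set of $\beta$ top elements chosen first in [4], but its size is not fixed in advance.

---

**Algorithm 1.** *Input:* $V$, $f$, $\alpha$, and $\kappa\ge\kappa_f$. *Output:* a selection $A$.

1. Set $M\leftarrow\emptyset$, $H\leftarrow\emptyset$, and $\gamma\leftarrow(1+\sqrt{1+4\kappa\alpha})/2$.
2. While $|M\cup H|<\alpha$:
   - For each $v\notin M\cup H$, compute $\displaystyle\sigma(v)=\min_{S\subseteq M}\frac{f(S+v)}{|S|+1}$.
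   - Choose $x\notin M\cup H$ with the largest *score* $\max\{\sigma(x),\,f(x)/\gamma\}$.
   - If $\sigma(x)\ge f(x)/\gamma$, add $x$ to $M$. Otherwise, add $x$ to $H$.
3. Return $A=M\cup H$.

---

All proofs are in the Appendix.

**Theorem 1.** Algorithm 1 has the following properties.

1. Its output satisfies, for every $k\in\{1,\dots,\alpha\}$,
$$R_k(A)\ \ge\ \max\left\{1-\kappa,\ \frac2{1+\sqrt{1+4\kappa\alpha}}\right\}f_k^\star.$$
2. It runs in polynomial time, using $O(|V|\alpha^2)$ unconstrained submodular minimizations, each over fewer than $\alpha$ elements. ▲

### B. Optimality of the algorithm

**Theorem 2.** When nothing is known about the number of attacks:

1. For every $\alpha$,
$$\frac{1+\sqrt{4\alpha-3}}2\ \le\ P(\alpha,1)\ \le\ \frac{1+\sqrt{4\alpha+1}}2.$$
2. For every $\kappa<1$, we have $\lim_{\alpha\to\infty}P(\alpha,\kappa)=1/(1-\kappa)$. ▲

**Remark 1.** In [4], curvature enters through the analysis of an algorithm. Theorem 2 gives it a meaning that does not depend on computation: $1-\kappa$ is exactly the fraction of the optimum that can be secured, over all budgets, without knowing $\beta$. ▲

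### C. Intuition behind the algorithm

Let $\tau$ be the score of the last element chosen. Every subset of the core is worth at least $\tau$ per element, and we show that the optimum exceeds the algorithm's value by at most $\kappa\tau\alpha$, whatever $k$ is. If the survivors are worth at least $\gamma\tau$, the loss is therefore at most $1+\kappa\alpha/\gamma$. Otherwise, they all lie in the core, and they compete only with elements worth at most $\gamma\tau$ each, so the loss is at most $\gamma$. The choice of $\gamma$ makes these bounds equal.

**Example 1.** Let $V_0,V_1$ be disjoint sets of $\alpha$ elements each, let $w\ge1$, and set
$$f(S)=w\min\{|S\cap V_0|,1\}+|S\cap V_1|.$$
Thus $V_0$ holds copies of one strong sensor, and $V_1$ holds weak, independent sensors. Here $f_1^\star=w$ and $f_\alpha^\star=w+\alpha-1$.

The selection $V_0$ is optimal for $k=1$, but it loses $1+(\alpha-1)/w$ at $k=\alpha$. This is close to $\alpha$ when $w$ is close to $1$. Every other selection contains a weak sensor, and so loses $w$ at $k=1$. The two losses coincide at $w=(1+\sqrt{4\alpha-3})/2$. ▲

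## IV. The Price for Any Curvature and Any Prior Knowledge

### A. Deterministic selections

For positive integers $r$ and $k$, let
$$\varphi(r,k)=\lambda+\kappa\min\{1,r/k\}.$$
For $k\ge r$, an optimal design for $r$ survivors keeps at least this fraction of its value per survivor when $k$ elements survive (Lemma 1).

**Definition 5 (Chain index).** Let
$$\Gamma(\kappa,\mathcal K)=\max\ \Bigg(\prod_{i=0}^{m-1}\varphi(k_i,k_{i+1})\Bigg)^{-1/(m+1)},$$
where the maximum is over all $m\ge0$ and all chains $k_0<\dots<k_m$ in $\mathcal K$. ▲

**Theorem 3.** For all $\alpha$, $\kappa$, and $\mathcal K$, with $\Gamma=\Gamma(\kappa,\mathcal K)$,
$$\max\{1,\Gamma-1\}\ \le\ P(\alpha,\kappa,\mathcal K)\ \le\ 14\,\Gamma.\qquad▲$$

**Corollary 1.** The following hold with absolute constants.

1. $P(\alpha,1,\mathcal K)=\Theta\big(\sqrt{\max\mathcal K/\min\mathcal K}\big)$.
2. $P(\alpha,\kappa)=\Theta\big(\sup_{m}(1-\kappa+\kappa\alpha^{-1/m})^{-m/(m+1)}\big)$, where $m$ ranges over the positive integers.
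3. If $\kappa=1-\alpha^{-1/j}$ for an integer $j\ge1$, then $P(\alpha,\kappa)=\Theta(\alpha^{1/(j+1)})$. ▲

**Remark 2.** The price is not simply the smaller of the two values in Theorem 2. For $\kappa=1-\alpha^{-1/2}$, both have order $\alpha^{1/2}$, whereas the price has order $\alpha^{1/3}$. ▲

### B. Random selections

Let $N$ be the number of intervals $[2^j,2^{j+1})$, $j=0,1,\dots$, that meet $\mathcal K$. Let $\Lambda=\frac1\kappa\ln\frac1{1-\kappa}$, with $\Lambda=1$ for $\kappa=0$ and $\Lambda=\infty$ for $\kappa=1$.

**Theorem 4.** For all $\alpha$, $\kappa$, and $\mathcal K$,
$$\tfrac1{45}\min\{N,\Lambda\}\ \le\ P_{\rm rand}(\alpha,\kappa,\mathcal K)\ \le\ 20\min\{N,\Lambda\}.\qquad▲$$

**Remark 3.** The upper bounds in Theorems 3 and 4 are existence results. Their constructions start from optimal solutions of (1), and we do not claim that they run in polynomial time. ▲

### C. Intuition behind the general bounds

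Along a chain, the design for $k_i$ can be beaten at $k_{i+1}$, because its elements become redundant there. The last design can be beaten at $k_0$, because its elements are individually weak. This closes a cycle of $m+1$ comparisons, and the hard instances spread the loss evenly around it.

The upper bounds face a different obstacle. An optimal design for $r$ survivors may contain $r-1$ almost worthless elements, which makes it useless under stronger attacks. These elements can be replaced using other designs, but a mixture of many designs may be highly redundant. Lemma 3 merges any number of designs at a constant cost, by pruning the mixture so that it never has more than three parts.

## V. Concluding Remarks & Future Work

We determined the cost of not knowing the number of attacks: sharply for each fixed curvature as the budget grows, and up to constants in all other cases. Partial knowledge and randomization can both reduce this cost substantially. It remains open whether the lower bound in Theorem 2(1) is exact for every $\alpha$, what the sharp constant in Theorem 4 is, and how the price changes under matroid constraints.

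## Appendix: Proofs

### A. Proof of Theorem 1

*1) Approximation performance.* Let $\tau>0$ be the score of the last element when it was chosen. Scores never increase as $M$ grows. Hence every chosen element had score at least $\tau$ when chosen, and every unchosen element ends with score at most $\tau$. This gives three facts.

- **(a)** $f(S)\ge\tau|S|$ for all $S\subseteq M$. To see this, apply the definition of $\sigma$ to the element of $S$ chosen last.
- **(b)** $f(v)\ge\gamma\tau$ for all $v\in H$. With (a) and $\gamma\ge1$, this gives $f(v)\ge\tau$ for all $v\in A$.
- **(c)** Every $v\notin A$ has $f(v)\le\gamma\tau$, and has a set $S_v\subseteq M$ with $f(S_v+v)\le\tau(|S_v|+1)$.

We combine the sets in (c) by the usual uncrossing argument for polymatroids [10]. We claim that for every $T\subseteq V\setminus A$, the set $W=\bigcup_{v\in T}S_v$ satisfies

$$f(T\cup W)\le\tau|T\cup W|.\tag{3}$$

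The function $g(S)=f(S)-\tau|S|$ is submodular, and (3) is trivial for $T=\emptyset$. Suppose it holds for $T$, and let $v\notin A\cup T$. The sets $T\cup W$ and $S_v+v$ both have $g\le0$. Their intersection lies in $M$, so it has $g\ge0$. Their union therefore has $g\le0$, which proves (3) by induction.

Now fix $k$. Let $S\subseteq A$ have $|S|=k$ and $f(S)=R_k(A)$, and let $O$ be a selection with $R_k(O)=f_k^\star$. The set $O\setminus(A\setminus S)$ has at least $k$ elements. Let $Q$ consist of $k$ of them, so that
$$f_k^\star\le f(Q),\qquad Q\cap A\subseteq S.$$

Apply (3) to $T=Q\setminus A$, and put $U=T\cup W\cup S$. Submodularity, (3), and (a) give
$$f(U)\le f(S)+f(T\cup W)-f(W\cap S)\le f(S)+\tau(|U|-k).$$
Also, $Q\subseteq U$ and $U\setminus Q\subseteq A$. So (2) and (b) give $f(U)\ge f(Q)+\lambda\tau(|U|-k)$. Since $|U|\le|T|+|A|\le k+\alpha$, we conclude that

$$f_k^\star\le f(S)+\kappa\tau\alpha.\tag{4}$$

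If $f(S)\ge\gamma\tau$, then (4) gives $f_k^\star\le(1+\kappa\alpha/\gamma)f(S)=\gamma f(S)$.

If $f(S)<\gamma\tau$, then $S\subseteq M$ by (b), and so $f(S)\ge\tau k$. Each element of $Q$ lies in $S$ or outside $A$, and thus has value at most $\gamma\tau$. Hence $f_k^\star\le\gamma\tau k\le\gamma f(S)$ in this case too.

It remains to prove the ratio $\lambda$, for which we may assume $\lambda>0$. For $v\notin A$, inequality (2) and facts (a) and (c) give
$$\lambda f(v)\le f(S_v+v)-f(S_v)\le\tau.$$
Thus $f(v)\le\mu:=\min\{\gamma\tau,\tau/\lambda\}$ for all $v\notin A$. The set $S_0=\{v\in S:f(v)<\mu\}$ lies in $M$, by (b). Consequently,
$$f(S)\ \ge\ \tau|S_0|+\lambda\sum_{v\in S\setminus S_0}f(v)\ \ge\ \lambda\sum_{v\in S}\max\{\mu,f(v)\}\ \ge\ \lambda\sum_{v\in Q}f(v)\ \ge\ \lambda f_k^\star.$$
The third inequality holds because $|Q\setminus S|=|S\setminus Q|$ and $Q\setminus S$ lies outside $A$.

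*2) Running time.* There are at most $|V|\alpha$ computations of $\sigma(v)$, and we perform each by Dinkelbach's iteration [11]. Start with $\rho=f(v)$, and minimize the submodular function $f(S+v)-\rho(|S|+1)$ over $S\subseteq M$. If the minimum is zero, then $\sigma(v)=\rho$. Otherwise, replace $\rho$ by the smaller ratio $f(S+v)/(|S|+1)$ of the minimizer, and repeat.

Consider two consecutive nonterminal rounds, with parameters $\rho>\rho'$ and minimizers $S,S'$. Then
$$\rho\,(|S'|-|S|)\le f(S'+v)-f(S+v)<\rho'(|S'|-|S|),$$
so $|S'|<|S|$. There are therefore at most $\alpha+1$ rounds. Each takes polynomial time, because a submodular function given by a value oracle can be minimized in strongly polynomial time [12]. □

### B. Proof of the lower bounds in Theorems 2–4

The following family generalizes Example 1. Given positive integers $k_i\le\alpha$ and positive numbers $u_i$, take disjoint classes $V_i$ of $\alpha$ elements each, and define

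$$f(S)=\sum_i q_i(|S\cap V_i|),\qquad q_i(n)=u_i\big(\lambda n+\kappa\min\{n,k_i\}\big).\tag{5}$$

Each $q_i$ is concave, with $q_i(1)=u_i$ and increments in $[\lambda u_i,u_i]$. So $f$ is monotone submodular and $\kappa_f\le\kappa$. Put $y_i=u_ik_i$. The selection $V_i$ shows that $f_{k_i}^\star\ge y_i$.

*1) Lower bound in Theorem 3.* Every loss is at least $1$. Fix a chain $k_0<\dots<k_m$ in $\mathcal K$ whose value $G$ in Definition 5 exceeds $1$. In (5), take $u_0=1$ and $u_{i+1}=G\,u_i\,\varphi(k_i,k_{i+1})$ for $i<m$. Then $u_m=1/G$. Reading indices modulo $m+1$, we get
$$q_i(k_{i+1})=y_{i+1}/G,\qquad i=0,\dots,m.$$

Let $A$ be any selection. If $|A\cap V_i|\ge k_{i+1}$ for some $i$, then $R_{k_{i+1}}(A)\le y_{i+1}/G$, and the loss is at least $G$.

Otherwise, $f(A)\le\sum_iy_i/G$. For $i<m$, we have $y_{i+1}=Gq_i(k_{i+1})\ge Gy_i$. Summing the geometric series gives $R_{k_m}(A)\le f(A)\le y_m/(G-1)$. So the loss is at least $G-1$ in both cases. □

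*2) Proof of Theorem 2.* The upper bounds follow from Theorem 1, and the lower bound in part 1 is Example 1. Part 2 is immediate for $\kappa=0$.

For $0<\kappa<1$, use the preceding construction with $k_i=b^i$, where $b\ge2$ and $m\ge1$ are integers. Once $\alpha\ge\sum_ik_i$, every selection falls in the first case. Hence
$$\liminf_{\alpha\to\infty}P(\alpha,\kappa)\ge(\lambda+\kappa/b)^{-m/(m+1)}.$$
Letting $b,m\to\infty$ completes the proof. □

*3) Lower bound in Theorem 4.* Let
$$m=\min\{\lceil N/3\rceil,\ 1+\lfloor\log_2(1/\lambda)\rfloor\}.$$
Then $\lambda2^m\le2$. Since $\Lambda\le1+\ln(1/\lambda)$, we also have $m\ge\frac13\min\{N,\Lambda\}$.

By using every third interval that meets $\mathcal K$, choose $k_1<\dots<k_m$ in $\mathcal K$ with $k_{i+1}\ge4k_i$. Take $u_i=2^{-i}$ in (5), so that $y_{i+1}\ge2y_i$. The numbers $a_{ij}=q_i(k_j)/y_j$ satisfy
$$a_{ij}=2^{j-i}\quad(i\ge j),\qquad a_{ij}\le2^{i-j}+\lambda2^{j-i}\quad(i<j).$$
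Every row and every column of $(a_{ij})$ therefore sums to at most $3+\lambda2^m\le5$.

Given a selection $A$, let $V_h$ be a class with the most elements of $A$, and let $n=|A\cap V_h|$. We bound $\sum_jR_{k_j}(A)/y_j$ in two parts.

- If $k_j\le n$, then $R_{k_j}(A)/y_j\le a_{hj}$. These terms sum to at most $5$.
- If some $k_j$ exceeds $n$, let $J$ be the first such index. Then $f(A)\le\sum_iq_i(k_J)\le5y_J$. The terms with $j\ge J$ sum to at most $5\sum_{j\ge J}y_J/y_j\le10$.

Thus $\sum_jR_{k_j}(A)/f_{k_j}^\star\le15$ for every $A$. Under any distribution, some $j$ has $\mathbb E[R_{k_j}(A)]\le15f_{k_j}^\star/m$, so the loss is at least $m/15$. □

### C. Merging optimal designs

Fix $f$ with $\kappa_f\le\kappa$. For $1\le r\le\alpha$, let $O_r$ be a selection that attains $f_r^\star$. Put $d_r=f_r^\star/r$, and for real $x\ge0$ define
$$p_r(x)=f_r^\star\left(\lambda\frac xr+\kappa\min\Big\{\frac xr,1\Big\}\right).$$
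The function $p_r$ is concave and nondecreasing, with $p_r(0)=0$ and $p_r(r)=f_r^\star$. For positive integers $k$, we have $p_r(k)=k\,d_r\,\varphi(r,k)$.

**Lemma 1.**

1. $R_k(O_r)\ge p_r(k)$ for $r\le k\le\alpha$.
2. $R_k(A)\ge R_k(O)-f(O\setminus A)$ for all selections $A,O$ and all $k$. ▲

*Proof.* For part 1, let $S\subseteq O_r$ have $k$ elements, and let $S_0$ consist of the $r$ with the smallest individual values. Since $f(S_0)\ge f_r^\star$, some element of $S_0$ has value at least $d_r$. So does every element of $S\setminus S_0$. By (2), $f(S)\ge f_r^\star+\lambda(k-r)d_r=p_r(k)$.

For part 2, let $S\subseteq A$ have $k$ elements. The set $O\setminus(A\setminus S)$ has at least $k$ elements and lies in $S\cup(O\setminus A)$. Hence $R_k(O)\le f(S)+f(O\setminus A)$. □

Set $\varepsilon=3/7$. Call a set $X$ *$r$-regular* if $f(S)\ge\varepsilon p_r(|S|)$ for all $S\subseteq X$.

**Lemma 2 (Pruning).** Suppose that $U=O_r$, or that $U$ is any set with $|U|<r$. Then there is $Z\subseteq U$ such that $|Z|<r$, $f(Z)\le\varepsilon f_r^\star$, and $U\setminus Z$ is $r$-regular. ▲

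*Proof.* Let $Z$ be inclusion-maximal among the subsets of $U$ with $|Z|<r$ and $f(Z)\le\varepsilon d_r|Z|$. The empty set qualifies, so $Z$ exists. Consider a nonempty $S\subseteq U\setminus Z$.

- If $|S\cup Z|<r$, maximality gives $f(S)\ge f(S\cup Z)-f(Z)>\varepsilon d_r|S|=\varepsilon p_r(|S|)$.
- If $|S|<r\le|S\cup Z|$, then $U=O_r$, and $f(S)\ge f(S\cup Z)-f(Z)\ge(1-\varepsilon)f_r^\star\ge\varepsilon p_r(|S|)$.
- If $|S|\ge r$, then $U=O_r$, and Lemma 1 gives $f(S)\ge p_r(|S|)$. □

**Lemma 3 (Merging).** For every nonempty $\mathcal C\subseteq\{1,\dots,\alpha\}$, there is a selection $A$ such that, for all $r\in\mathcal C$ and $r\le k\le\alpha$,
$$R_k(A)\ \ge\ \frac1{14}\min_{s\in\mathcal C,\ s\ge r}p_s(k).\qquad▲$$

*Proof.* First suppose that $\mathcal C=\{r_1>\dots>r_m\}$ satisfies $f_{r_i}^\star\ge2f_{r_{i+1}}^\star$ for all $i<m$. In this case we prove the bound with $1/7$ in place of $1/14$.

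Let $X_i$ be the $r_i$-regular set obtained by pruning $O_{r_i}$. Then $|X_i|>\alpha-r_i$ and $f(O_{r_i}\setminus X_i)\le\varepsilon f_{r_i}^\star$. Start with $Y_0=\emptyset$, and perform the following step for $i=1,\dots,m$. The step maintains $|Y_i|<\alpha$.

- If $|Y_{i-1}\cup X_i|\ge\alpha$, choose a selection $A$ with $Y_{i-1}\subseteq A\subseteq Y_{i-1}\cup X_i$, set $L=i$, and stop.
- Otherwise, $|Y_{i-1}\setminus X_i|<\alpha-|X_i|<r_i$. Lemma 2 splits $Y_{i-1}\setminus X_i$ into an $r_i$-regular set $E_i$ and a set $Z_i$ with $f(Z_i)\le\varepsilon f_{r_i}^\star$. Discard $Z_i$, and put $Y_i=X_i\cup E_i$.

If the process never stops, set $L=m+1$, and let $A$ be any selection containing $Y_m$. In either case, $A\supseteq Y_{L-1}$. Now fix $i$ and $k\ge r_i$.

*Case $i<L$.* Elements of $X_i$ can be lost only by being discarded later. Hence
$$O_{r_i}\setminus A\ \subseteq\ (O_{r_i}\setminus X_i)\cup Z_{i+1}\cup\dots\cup Z_{L-1}.$$
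This set has value at most $\varepsilon\sum_{j\ge i}f_{r_j}^\star\le2\varepsilon f_{r_i}^\star\le2\varepsilon p_{r_i}(k)$. By both parts of Lemma 1,
$$R_k(A)\ge(1-2\varepsilon)p_{r_i}(k)=p_{r_i}(k)/7.$$

*Case $i\ge L$.* Here $A\subseteq X_L\cup X_{L-1}\cup E_{L-1}$, where the last two sets are absent if $L=1$. Any $k$-element set $S\subseteq A$ has at least $k/3$ elements in one of these sets. That set is $s$-regular for some $s\in\mathcal C$ with $s\ge r_L\ge r_i$. By monotonicity and concavity,
$$f(S)\ge\varepsilon p_s(k/3)\ge\varepsilon p_s(k)/3=p_s(k)/7.$$

For a general $\mathcal C$, scan its members in increasing order. Keep the first, and keep each later member whose value $f^\star$ is at least twice that of the last member kept. Apply the construction to the kept members.

Given $r\in\mathcal C$, let $r'$ be the largest kept member with $r'\le r$. Then $f_{r'}^\star\ge f_r^\star/2$ and $k/r'\ge k/r$, so $p_{r'}(k)\ge p_r(k)/2$. Every kept member larger than $r'$ is also larger than $r$. The bound for $r'$ thus implies the stated bound for $r$. □

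### D. Proof of the upper bounds in Theorems 3 and 4

*1) Upper bound in Theorem 3.* For a nonempty $\mathcal J\subseteq\mathcal K$, call $r\in\mathcal J$ a *center* of $\mathcal J$ if $p_r(k)\ge f_k^\star/\Gamma$ for all $k\in\mathcal J$.

We first show that a center exists. Otherwise, each $r\in\mathcal J$ has a successor $k\in\mathcal J$ with $d_k>\Gamma d_r\varphi(r,k)$. Following successors leads to a cycle, say of length $\ell$. Multiplying the inequalities around it shows that the product of $\varphi$ over its steps is less than $\Gamma^{-\ell}$.

Cut this cycle at every step that does not increase the index. There is at least one such step, and each has $\varphi=1$. What remains is a collection of increasing chains with $\ell$ members in total. By Definition 5, a chain with $m+1$ members has product at least $\Gamma^{-(m+1)}$. The whole product is therefore at least $\Gamma^{-\ell}$, a contradiction.

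Let $r_1$ be a center of $\mathcal K$. As long as $\{k\in\mathcal K:k<r_i\}$ is nonempty, let $r_{i+1}$ be a center of that set. The sequence ends at $\min\mathcal K$. Apply Lemma 3 to $\mathcal C=\{r_1,r_2,\dots\}$.

Given $k\in\mathcal K$, let $r_i$ be the largest member of $\mathcal C$ that is at most $k$. Then $k$ belongs to each of the sets for which $r_1,\dots,r_i$ were chosen as centers. So $p_s(k)\ge f_k^\star/\Gamma$ for all $s\in\mathcal C$ with $s\ge r_i$. Lemma 3 gives $R_k(A)\ge f_k^\star/(14\Gamma)$. □

*2) Upper bound in Theorem 4.* We have $\varphi(r,k)\ge r/k$ for $r\le k$, so the product along a chain is at least $k_0/k_m$. Hence

$$\Gamma(\kappa,\mathcal K)\le\sqrt{\max\mathcal K/\min\mathcal K}.\tag{6}$$

Choose one of the $N$ intervals uniformly at random, and apply Theorem 3 to its intersection with $\mathcal K$. By (6), the resulting distribution has loss at most $14\sqrt2\,N\le20N$.

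We now obtain loss at most $14\Lambda$. For $\kappa=0$ this follows from Theorem 1, and for $\kappa=1$ there is nothing to prove. For $0<\kappa<1$, we round to a randomly shifted geometric grid, a device used for robust matchings in [8].

Draw $\theta$ uniformly from $[0,1)$, and let $\delta_k$ be the largest number in $\{\lambda^{\theta+n}:n\in\mathbb Z\}$ that is at most $d_k$. Then
$$\mathbb E[\delta_k]=d_k\int_0^1\lambda^t\,dt=d_k/\Lambda.$$
Apply Lemma 3 to
$$\mathcal C=\{r\in\mathcal K:\ \delta_r\ge\delta_j\text{ for all }j\in\mathcal K\text{ with }j\le r\}.$$

Fix $k\in\mathcal K$. Since $\min\mathcal K\in\mathcal C$, there is a largest $r\in\mathcal C$ with $r\le k$. It satisfies $\delta_r=\max\{\delta_j:j\in\mathcal K,\ j\le k\}$. Each $s\in\mathcal C$ with $s\ge r$ falls in one of two cases.

- If $s\ge k$, then $p_s(k)=kd_s\ge k\delta_s\ge k\delta_k$.
- If $s=r<k$, then $k\notin\mathcal C$, so $\delta_k<\delta_r$. Both are grid points, so $\delta_k\le\lambda\delta_r$. Hence $p_r(k)\ge\lambda kd_r\ge k\delta_k$.

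Lemma 3 gives $R_k(A)\ge k\delta_k/14$, and therefore $\mathbb E[R_k(A)]\ge f_k^\star/(14\Lambda)$. □

### E. Proof of Corollary 1

Theorem 3 gives $\Gamma/2\le P\le14\Gamma$, so it suffices to estimate $\Gamma$.

For part 1, the chain formed by the extreme members of $\mathcal K$ attains equality in (6) when $\kappa=1$.

For part 2, put $b_m=\lambda+\kappa\alpha^{-1/m}$. The function $x\mapsto\ln(\lambda+\kappa e^{-x})$ is convex and nonincreasing, and every chain has $\sum_i\ln(k_{i+1}/k_i)\le\ln\alpha$. By Jensen's inequality, a chain with $m\ge1$ steps has product at least $b_m^m$. Thus $\Gamma\le\sup_mb_m^{-m/(m+1)}$.

Conversely, the sequence $k_i=\lfloor\alpha^{i/m}\rfloor$, $i=0,\dots,m$, has $\varphi(k_i,k_{i+1})\le2b_m$. Deleting repeated terms preserves the product and can only raise the value in Definition 5. Thus $\Gamma\ge\frac12b_m^{-m/(m+1)}$.

For part 3, we have $\lambda=\alpha^{-1/j}$, so $b_m\ge\max\{\alpha^{-1/j},\alpha^{-1/m}\}$. Using the first term for $m\le j$ and the second for $m\ge j$ gives $b_m^{-m/(m+1)}\le\alpha^{1/(j+1)}$. Since $b_j\le2\alpha^{-1/j}$, the choice $m=j$ attains at least half of this value. □
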